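# A Short Proof of the Sensitivity Bound for Attention Sinks and Massive Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang & Lin (2026) bound the sensitivity of a pre-norm self-attention layer to each token when the first token is an attention sink. Their argument uses a Kronecker-product formula for the whole Jacobian, a spectral lemma for normalization, and a constrained optimization for Softmax. In this work, we prove the same theorem in three short steps, using the quotient rule and the triangle inequality. The proof needs no auxiliary lemma. It also dispenses with two assumptions that enter the original argument but not its statement: uniform attention over non-sink tokens, and a length-independent bound on the normalized input matrix. The resulting constants are explicit, and a two-dimensional example shows that their exponential rate is optimal.

## 1. Introduction

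Large language models often direct much of their attention to the first token, a pattern called an *attention sink* (Xiao et al., 2023). The same token tends to carry *massive activations*, which give its hidden state a very large norm (Sun et al., 2024). Barbero et al. (2025) proposed that sinks protect a model from mixing its tokens too quickly.

Wang & Lin (2026, Theorem 4.1) tied these observations together in one inequality. Their bound on the sensitivity to a non-sink token is small when little attention escapes the sink. Their bound for the sink contains a factor $\sqrt T$, where $T$ is the sequence length, and a large hidden-state norm offsets this factor.

The inequality concerns one input token at a time, and we prove it by moving only that token. Each output of a head is a weighted average. Changing the score of an entry of weight $a$ moves the average at a rate of at most a constant times $a(1-a)$. Under a sink, this product is small for every entry: the sink has small $1-a$, and the other tokens have small $a$.

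This work makes three contributions:

- We give a self-contained proof of the full multi-head theorem, without vectorization, eigenvalue computations, or Lagrange multipliers.
- We use only the stated hypotheses and obtain constants independent of $T$. The same calculation also recovers the explicit single-head constants of the original proof under its extra assumptions.
- We show that length-independent constants must, in the worst case, grow exponentially with the query–key norm, at the rate our proof gives.

## 2. Related Works

**Attention sinks and massive activations.** The theorem and its interpretation are due to Wang & Lin (2026), whose proof follows the matrix calculus of Noci et al. (2022). We know of no other published proof. Chen et al. (2026) developed a related account of the backward pass, in which sinks concentrate gradients and RMSNorm attenuates them.

**Jacobians of self-attention.** Kim et al. (2021) computed the attention Jacobian. The centered formula that we rederive in Eq. (4) appears in Castin et al. (2024). Hankemeier & Schilling (2026) use the same split into value, key and query terms to bound average sensitivities. Castin et al. also prove Lipschitz bounds of order $\sqrt T$ and exponential lower bounds, and our example adapts their use of two unbalanced clusters. The factor $a(1-a)$ is familiar from estimates of the Softmax Jacobian (Nair, 2025; Emadi, 2026). Yudin et al. (2025) use a refinement of it to bound the whole attention Jacobian, without separating the input tokens.

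**Dispersion of Softmax.** Veličković et al. (2024) showed that bounded scores force attention weights to be of order $1/T$. Wang & Lin cite this to motivate treating the non-sink weights as exactly equal. We use the underlying comparison of weights directly, so equality is not needed.

Each of these ingredients is known. Our contribution is the short route from them to the theorem, and no cited result is used in the proofs.

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\delta_{ij}$ for the Kronecker delta. The input of the layer is $\boldsymbol H^\ell=[\boldsymbol h_1,\dots,\boldsymbol h_T]\in\mathbb R^{d\times T}$, with nonzero columns.

**RMSNorm.** For a gain vector $\boldsymbol g$, normalization is given by

$$
\mathrm{LN}(\boldsymbol h_j)=\boldsymbol G\boldsymbol x_j,\qquad
\boldsymbol x_j=\frac{\boldsymbol h_j}{\|\boldsymbol h_j\|},\qquad
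\boldsymbol G=\sqrt d\,\operatorname{diag}(\boldsymbol g).
$$

**MHSA layers.** There are $H$ heads of width $d_h$. Let $\boldsymbol W_O^h$ be the block of the output projection that acts on head $h$. We collect the parameters of this head into

$$
\boldsymbol U_h=\boldsymbol W_O^h\boldsymbol W_V^h\boldsymbol G,\qquad
\boldsymbol W_h=\frac{(\boldsymbol W_K^h\boldsymbol G)^\top\boldsymbol W_Q^h\boldsymbol G}{\sqrt{d_h}},\qquad
B_h=\|\boldsymbol W_h\|.
$$

As in the original theorem, attention is unmasked. For key $j$ and query $k$, set

$$
m_{jk}^h=\boldsymbol x_j^\top\boldsymbol W_h\boldsymbol x_k,\qquad
a_{jk}^h=\frac{e^{m_{jk}^h}}{\sum_r e^{m_{rk}^h}},\qquad
\boldsymbol y_k^h=\sum_j a_{jk}^h\boldsymbol x_j .
$$

With $\boldsymbol Y^h=[\boldsymbol y_1^h,\dots,\boldsymbol y_T^h]$, the layer computes

$$
\boldsymbol H^{\ell+1/2}
=\boldsymbol H^\ell+\mathrm{MHSA}(\mathrm{LN}(\boldsymbol H^\ell))
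=\boldsymbol H^\ell+\sum_{h=1}^H\boldsymbol U_h\boldsymbol Y^h. \tag{1}
$$

**Sensitivity.** The spectral norm $\|\partial\boldsymbol H^{\ell+1/2}/\partial\boldsymbol h_i\|$ is the largest Frobenius norm of the derivative of $\boldsymbol H^{\ell+1/2}$ when $\boldsymbol h_i$ moves at unit speed and the other inputs stay fixed.

## 4. Theoretical Analysis

We first state the theorem with explicit constants and compare the two proofs. We then examine how large the constants have to be.

### 4.1. Main Results

**Theorem 4.1** (Wang & Lin, 2026, with explicit constants). *Let $d\ge1$ and $T\ge2$. Assume that $a_{1k}^h=1-\varepsilon_k$ for every query $k$ and head $h$, where $0<\varepsilon\le\varepsilon_k\le\varepsilon'<1$. Then*

$$
\left\|\frac{\partial\boldsymbol H^{\ell+1/2}}{\partial\boldsymbol h_i}\right\|\le
\begin{cases}
K_1\dfrac{\sqrt T(1-\varepsilon)}{\|\boldsymbol h_1\|}+K_2\dfrac{\varepsilon'}{\|\boldsymbol h_1\|}+1,& i=1,\\[3mm]
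K_1\dfrac{\varepsilon'}{\sqrt{T-1}\,\|\boldsymbol h_i\|}+K_2\dfrac{\varepsilon'}{\|\boldsymbol h_i\|}+1,& i\ne1,
\end{cases} \tag{2}
$$

*with constants determined by $d$, $H$ and the model parameters alone:*

$$
K_1=\sum_{h=1}^H\|\boldsymbol U_h\|,\qquad
K_2=\sum_{h=1}^H(1+6B_h)\,\gamma_h\|\boldsymbol U_h\|,\qquad
\gamma_h=\sqrt2\,e^{B_h}. \tag{3}
$$

*Moreover, $\gamma_h$ may be lowered to $\min\{\sqrt T,\sqrt2\,e^{B_h}\}$, and the $K_1$ term may be omitted when $i\neq1$.*

**Reading the bound.** The complete proof is in Appendix A.2. It identifies the source of each term.

- The summand $1$ is the derivative of the residual branch.
- The factor $1/\|\boldsymbol h_i\|$ bounds the speed of the unit vector $\boldsymbol x_i$.
- The factor $\sqrt T(1-\varepsilon)$ arises because $T$ queries read the sink's value. Its coefficient $K_1$ involves no query or key parameters, as required by Wang & Lin's discussion of value gating.
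- The factor $\varepsilon'$ comes from the non-sink weights and the products $a(1-a)$.

**Comparison with the original proof.** The table lists the components of Appendix B in Wang & Lin (2026) and what replaces them.

| Original component | Replacement |
|---|---|
| Full $dT\times dT$ Jacobian, using Kronecker products and a commutation matrix | One quotient rule, Eq. (4) |
| Spectral analysis of normalization (Lemma B.1) | The derivative of a unit vector |
| Lagrangian maximization of the Softmax Jacobian norm (Lemma B.2) | The two one-line estimates in Eq. (5) |
| Assumption of equal non-sink weights | A comparison of weights, Eq. (7) |
| Assumed bound on the normalized input matrix | Not needed |

### 4.2. Size of the Constants

At a fixed length, the choice $\gamma_h=\sqrt T$ makes $K_2$ polynomial in the parameter norms. The length-independent choice contains $e^{B_h}$. The next result shows that every proof of the stated theorem must incur this growth.

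**Proposition 4.2.** *For every $B>0$, there is a layer with $d=2$, $H=1$, $\|\boldsymbol U_1\|=1$ and $B_1=B$ that has the following property. If $3\le T\le2+e^{2B}$ and Eq. (2) holds with $K_1,K_2\ge0$ for all admissible inputs of length $T$, then*

$$
\frac{K_1}{\sqrt{T-1}}+K_2\ge\frac{\sqrt{T-2}}{3}.
$$

*In particular, constants valid for every $T$ satisfy $K_1+K_2\ge e^B/5$.*

For this layer, the value of $K_1+K_2$ in Eq. (3) is therefore optimal up to a factor $O(1+B)$. The proof is in Appendix A.3, and Theorem 4.1 does not depend on it.

## 5. Conclusion

The sensitivity bound of Wang & Lin follows from differentiating a weighted average and comparing its weights. This argument proves the theorem under its stated hypotheses and gives the optimal exponential rate for its constants. Like the original, it concerns an upper bound for one layer, and it does not show that training must produce massive activations.

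## Impact Statement

This paper simplifies the proof of an existing mathematical result. It introduces no model, dataset, or training method.

## A. Proofs

### A.1. Remarks on the Assumptions

The original proof adds two assumptions to the statement. First, it takes $a_{jk}^h=\varepsilon_k/(T-1)$ for $j\ge2$. Second, it treats $\|\mathrm{LN}(\boldsymbol H^\ell)\|^2$ as bounded by a universal constant. For nonzero gains this quantity grows with $T$, since

$$
\|\mathrm{LN}(\boldsymbol H^\ell)\|^2\ge\frac1d\|\mathrm{LN}(\boldsymbol H^\ell)\|_F^2\ge T\min_r g_r^2 .
$$

We use neither assumption. The sink condition is needed only at the input where the derivative is taken.

### A.2. Proof of Theorem 4.1

*Proof.* Replace $\boldsymbol h_i$ by $\boldsymbol h_i+t\boldsymbol z$ with $\|\boldsymbol z\|=1$, and let a dot denote the derivative at $t=0$. Among the unit vectors $\boldsymbol x_j$, only $\boldsymbol x_i$ moves. Its velocity is

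$$
\boldsymbol u=\frac{\boldsymbol z-(\boldsymbol x_i^\top\boldsymbol z)\boldsymbol x_i}{\|\boldsymbol h_i\|},
\qquad\text{so}\qquad
\|\boldsymbol u\|\le\frac1{\|\boldsymbol h_i\|}.
$$

Fix a head, drop its index, and put $\gamma=\min\{\sqrt T,\sqrt2\,e^B\}\ge1$.

**Step 1: differentiate one average.** The quotient rule applied to $\boldsymbol y_k=\sum_je^{m_{jk}}\boldsymbol x_j\big/\sum_je^{m_{jk}}$ gives

$$
\dot{\boldsymbol y}_k=a_{ik}\boldsymbol u+\sum_j\dot m_{jk}\,a_{jk}(\boldsymbol x_j-\boldsymbol y_k). \tag{4}
$$

Since $m_{jk}=\boldsymbol x_j^\top\boldsymbol W\boldsymbol x_k$, we have $|\dot m_{jk}|\le B(\delta_{ij}+\delta_{ik})\|\boldsymbol u\|$. Also,

$$
\begin{aligned}
\|\boldsymbol x_j-\boldsymbol y_k\|&=\Big\|\sum_{r\ne j}a_{rk}(\boldsymbol x_j-\boldsymbol x_r)\Big\|\le2(1-a_{jk}),\\
\sum_ja_{jk}(1-a_{jk})&\le(1-a_{1k})+\sum_{j\ge2}a_{jk}=2\varepsilon_k .
\end{aligned} \tag{5}
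$$

Substituting these into Eq. (4) yields

$$
\|\dot{\boldsymbol y}_k\|\le\big(a_{ik}+2B\,a_{ik}(1-a_{ik})+4B\varepsilon'\delta_{ik}\big)\|\boldsymbol u\|. \tag{6}
$$

**Step 2: compare the weights.** All scores lie in $[-B,B]$, so $a_{ik}\le e^{2B}a_{rk}$ for every $r$. Averaging over $r\ge2$ gives $a_{ik}\le e^{2B}\varepsilon_k/(T-1)\le2e^{2B}\varepsilon_k/T$. Thus $a_{1k}$, and $a_{ik}/\varepsilon_k$ for $i\ne1$, are at most $2e^{2B}/T$. They are also at most $1$, so their squares are at most $\min\{1,2e^{2B}/T\}=\gamma^2/T$. Hence

$$
a_{1k}(1-a_{1k})\le\frac{\gamma\varepsilon'}{\sqrt T},
\qquad
a_{ik}\le\frac{\gamma\varepsilon'}{\sqrt T}\quad(i\ne1). \tag{7}
$$

**Step 3: sum.** By Eqs. (6) and (7) and the bound $a_{1k}\le1-\varepsilon$,

$$
\|\dot{\boldsymbol y}_k\|\le\Big((1-\varepsilon)\delta_{i1}+(1+2B)\frac{\gamma\varepsilon'}{\sqrt T}+4B\varepsilon'\delta_{ik}\Big)\|\boldsymbol u\|.
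$$

Take the Euclidean norm over $k$. The first two terms occur for all $T$ queries, and the last occurs once. Using $\gamma\ge1$, we get

$$
\|\dot{\boldsymbol Y}\|_F\le\big(\sqrt T(1-\varepsilon)\delta_{i1}+(1+6B)\gamma\varepsilon'\big)\|\boldsymbol u\|.
$$

Summing over the heads in Eq. (1) gives

$$
\|\dot{\boldsymbol H}^{\ell+1/2}\|_F
\le1+\sum_h\|\boldsymbol U_h\|\,\|\dot{\boldsymbol Y}^h\|_F
\le1+\frac{K_1\sqrt T(1-\varepsilon)\delta_{i1}+K_2\varepsilon'}{\|\boldsymbol h_i\|}.
$$

This holds for every unit vector $\boldsymbol z$, which proves Eq. (2) and both additional claims. $\square$

### A.3. Proof of Proposition 4.2

*Proof.* Let $\boldsymbol e_1,\boldsymbol e_2$ be the standard basis of $\mathbb R^2$. Choose $\boldsymbol G=\boldsymbol W_O=\boldsymbol W_V=\boldsymbol W_K=\boldsymbol I$ and $\boldsymbol W_Q=-\sqrt2B\,\boldsymbol e_1\boldsymbol e_1^\top$. Then $\boldsymbol U=\boldsymbol I$ and $\boldsymbol W=-B\boldsymbol e_1\boldsymbol e_1^\top$. For $s>0$, take

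$$
\boldsymbol h_1=\boldsymbol h_2=s\boldsymbol e_1,\qquad
\boldsymbol h_3=\dots=\boldsymbol h_T=-s\boldsymbol e_1 .
$$

All attention weights are positive, so the hypothesis of Theorem 4.1 holds with $\varepsilon=\min_k\varepsilon_k$ and $\varepsilon'=\max_k\varepsilon_k<1$. For $k\ge3$,

$$
a_{2k}=\frac1{2+(T-2)e^{-2B}}\ge\frac13 .
$$

Move $\boldsymbol h_2$ in the direction $\boldsymbol e_2$. Then $\boldsymbol u=\boldsymbol e_2/s$ and every $\dot m_{jk}$ vanishes. By Eqs. (1) and (4), each output column $k\ge3$ has derivative $a_{2k}\boldsymbol e_2/s$. Therefore Eq. (2) implies

$$
\frac{\sqrt{T-2}}{3s}\le1+\frac1s\Big(\frac{K_1}{\sqrt{T-1}}+K_2\Big).
$$

Multiplying by $s$ and letting $s\to0$ proves the first claim. For the second, take $T=2+\lfloor e^{2B}\rfloor$ and use $\lfloor e^{2B}\rfloor\ge e^{2B}/2$ and $3\sqrt2<5$. $\square$

## B. Recovering the Original Constants

For one head, the original proof gives

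$$
K_1=2\sqrt{2d}\,c,\qquad K_2=20\,cN^2\|\boldsymbol W_K^\top\boldsymbol W_Q\|,
$$

where $c=\|\boldsymbol g\|_\infty\|\boldsymbol W_O\boldsymbol W_V\|$ and $N=\|\mathrm{LN}(\boldsymbol H^\ell)\|$. These values are not part of the theorem's statement, but Step 1 also recovers them.

Put $\boldsymbol\xi_j=\boldsymbol G\boldsymbol x_j$, $\boldsymbol v=\boldsymbol G\boldsymbol u$ and $\boldsymbol W'=\boldsymbol W_K^\top\boldsymbol W_Q/\sqrt d$. Then $\|\boldsymbol\xi_j\|\le N$ and

$$
\dot m_{jk}=\delta_{ij}\,\boldsymbol v^\top\boldsymbol W'\boldsymbol\xi_k+\delta_{ik}\,\boldsymbol\xi_j^\top\boldsymbol W'\boldsymbol v .
$$

As in Eq. (5), $\|\boldsymbol\xi_j-\boldsymbol G\boldsymbol y_k\|\le2N(1-a_{jk})$. Multiplying Eq. (4) by $\boldsymbol G$ and using $a_{ik}(1-a_{ik})\le\varepsilon'$, we obtain

$$
\|\boldsymbol G\dot{\boldsymbol y}_k\|\le a_{ik}\|\boldsymbol v\|+2N\varepsilon'\,|\boldsymbol v^\top\boldsymbol W'\boldsymbol\xi_k|+4N^2\varepsilon'\delta_{ik}\|\boldsymbol W'\|\|\boldsymbol v\|.
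$$

The vector $(\boldsymbol v^\top\boldsymbol W'\boldsymbol\xi_k)_k$ has norm at most $N\|\boldsymbol W'\|\|\boldsymbol v\|$, and $\|\boldsymbol v\|\le\sqrt d\,\|\boldsymbol g\|_\infty/\|\boldsymbol h_i\|$. Taking the Euclidean norm over $k$ gives

$$
\left\|\frac{\partial\boldsymbol H^{\ell+1/2}}{\partial\boldsymbol h_i}\right\|
\le1+\frac{c}{\|\boldsymbol h_i\|}\Big(\sqrt d\,\Big(\sum_ka_{ik}^2\Big)^{1/2}+6N^2\|\boldsymbol W_K^\top\boldsymbol W_Q\|\,\varepsilon'\Big).
$$

For $i=1$, we have $(\sum_ka_{ik}^2)^{1/2}\le\sqrt T(1-\varepsilon)$. For $i\ne1$, the original uniformity assumption bounds the same quantity by $\sqrt T\varepsilon'/(T-1)\le\sqrt2\,\varepsilon'/\sqrt{T-1}$. Under that assumption, Eq. (2) therefore holds with $K_1=\sqrt{2d}\,c$ and $K_2=6\,cN^2\|\boldsymbol W_K^\top\boldsymbol W_Q\|$, which improves both original constants.
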